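# How weakly a penalty criterion elicits beliefs: Sharp bounds on scoring incentives in Dempster-Shafer theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Petturiti and Vantaggi characterized coherent belief assessments through a penalty that adds up proper scores, one for each event. We ask how strongly such a penalty can discourage a false report. We consider $m$ states, a total penalty with values in $[0,1]$, and the least expected cost of misreporting some degree of belief by $\varepsilon$ or more. If $\varepsilon\to0$ and $\ln(1/\varepsilon)=o(m)$, the best cost that any choice of events, weights and proper scoring rules can guarantee is $\exp(-(\kappa+o(1))\sqrt{m\ln(1/\varepsilon)})$. The constant $\kappa\approx2.709$ is given by a complete elliptic integral, and the rate is attained by the Brier penalty on a suitable family of events. For fixed $\varepsilon<1$ the best cost is $\exp(-\Theta(\sqrt m))$. If the penalty need not be a sum over events, the best cost has order $\varepsilon^2/m$ for $\varepsilon\le1/2$.

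**Keywords:** Belief function · Penalty criterion · Proper scoring rule · Approximate inclusion-exclusion

## 1 Introduction

De Finetti's penalty criterion [5] serves two purposes. It singles out the coherent probability assessments as the undominated ones (see also [19]). It also elicits them, since an agent minimizes the expected penalty by reporting sincerely. Extending the criterion to non-additive models is delicate, as shown for imprecise probabilities in [21].

In Dempster-Shafer theory [22], an extension has been obtained by Petturiti and Vantaggi [16] under Jaffray's *partially resolving uncertainty* [8]. What is eventually observed is a non-empty set $B$ of states. The belief in an event $E$ is scored against the truth value of $B\subseteq E$, and the scores of the assessed events are added. It is proved in [16] that every continuous strictly proper scoring rule characterizes coherence in this way, and the criterion is proposed as a tool for elicitation.

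Properness makes a false report costly, but does not say how costly. We determine how far the criterion can be improved in this respect on a set of $m$ states. We allow any family of events and a different proper scoring rule, with any weight, on each event. The total penalty must lie in $[0,1]$, and the agent averages it with the Möbius inverse of his/her belief function. Let $I(m,\varepsilon)$ be the largest expected cost that can be guaranteed for all reports that are wrong by at least $\varepsilon$ on some event. Our main result is that, as $\varepsilon\to0$ with $\ln(1/\varepsilon)=o(m)$,

$$
\ln\frac1{I(m,\varepsilon)}=(\kappa+o(1))\sqrt{m\ln\frac1\varepsilon},
\qquad
\kappa=2\sqrt2\,\max_{0<r<1}r\sqrt{1-r^2}\,K\big(\sqrt{1-r^2}\big),
\tag{1}
$$

where $K$ is the complete elliptic integral of the first kind. Numerically, $\kappa\approx2.709$. The Brier penalty of [16] attains this rate on a suitable family of events. Hence no other scoring rule can improve the rate. The loss is caused by scoring events separately: for $\varepsilon\le1/2$, a penalty acting on the whole Möbius inverse guarantees a cost of order $\varepsilon^2/m$, and this order is optimal.

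The optimization of bounded scoring rules has been studied by Li, Hartline, Shan and Wu [11]. For a different objective, they show that averaging separate scores can be far from optimal. The closest mathematical antecedent is the approximate inclusion-exclusion of Linial and Nisan [12] (see also [9]), which determines a belief function up to a fixed error from $m^{O(\sqrt m)}$ of its values. The order $\sqrt{m\ln(1/\varepsilon)}$ is known for the approximate degree of a conjunction [3, 15]. Exponents of order $\sqrt m$ are known for the approximate rank and related norms of the disjointness matrix [1, 20, 23]. Thus the order of the exponent in (1) is within reach of existing tools, and we use some of them to cover the remaining values of $\varepsilon$. Those tools leave the constant in the exponent undetermined. As far as we know, both the elicitation problem and the asymptotic formula (1) are new.

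The paper is organized as follows. Section 2 contains the preliminaries, and Section 3 defines the incentive of a penalty. Section 4 solves an extremal problem for polynomials, from which Section 5 derives (1). Section 6 deals with probabilities, necessity measures and penalties that are not sums over events.

## 2 Preliminaries

Let $\Omega$ be a set of $m\ge2$ states and let $\mathcal U=\mathcal P(\Omega)\setminus\{\emptyset\}$. For $B\in\mathcal U$, put $u_B(E)=1$ if $B\subseteq E$ and $u_B(E)=0$ otherwise. A *belief function* is a mapping

$$Bel=\sum_{B\in\mathcal U}\mu_{Bel}(B)\,u_B,$$

where $\mu_{Bel}$ is a probability distribution on $\mathcal U$, called its *Möbius inverse*. We write $\|Bel-Bel'\|=\max_{E\subseteq\Omega}|Bel(E)-Bel'(E)|$.

A function $s:\{0,1\}\times[0,1]\to[0,+\infty)$ is a *proper scoring rule* if, for all $p,q\in[0,1]$,

$$d_s(p,q)=p\,(s(1,q)-s(1,p))+(1-p)(s(0,q)-s(0,p))\ge0.$$

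We require neither continuity nor strictness. With $G_s(p)=s(0,p)-s(1,p)$ we have

$$d_s(p,q)+d_s(q,p)=(q-p)(G_s(q)-G_s(p)),\tag{2}$$

so $G_s$ is non-decreasing. The Brier rule $s(i,p)=(i-p)^2$ has $d_s(p,q)=(p-q)^2$.

For an integer $c\ge1$, the *Bernstein polynomials* $Q_j(x)=\binom cjx^{c-j}(1-x)^j$, $j=0,\dots,c$, form a basis of the polynomials of degree at most $c$. Coordinates in this basis are called *Bernstein coefficients*. For complex $x$, let $\rho(x)=|x|+|1-x|$. For $0\le k\le c$,

$$x^k=\sum_{j=0}^c\frac{\binom{c-j}k}{\binom ck}\,Q_j(x),\qquad\sum_{j=0}^c|Q_j(x)|=\rho(x)^c.\tag{3}$$

A real vector $\nu=(\nu_0,\dots,\nu_c)$ is *balanced* if $\sum_j\nu_j=0$ and $\sum_j|\nu_j|=1$. Its *moments* are

$$\hat\nu_k=\sum_{j=0}^c\nu_j\binom{c-j}k\Big/\binom ck.$$

Notice that $\hat\nu_0=0$, $\hat\nu_c=\nu_0$ and $|\hat\nu_k|\le1$.

We also need a classical conformal map. Fix $r\in(0,1)$ and put

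$$r'=\sqrt{1-r^2},\qquad K=K(r)=\int_0^{\pi/2}\frac{dt}{\sqrt{1-r^2\sin^2t}},\qquad K'=K(r').$$

Using Jacobi's elliptic functions of modulus $r$, define

$$X(\theta)=\operatorname{sn}^2\Big(K-\frac{K\theta}\pi\Big),\qquad h=\frac{\pi K'}{2K},\qquad\beta=\frac{Kr'}\pi,\qquad g(r)=2\beta h=r'K'.$$

Thus $\kappa=2\sqrt2\max_r r\,g(r)$. The maximum exists because $r\,g(r)$ tends to $0$ at both ends of $(0,1)$.

The function $X$ is even, $2\pi$-periodic, holomorphic for $|\operatorname{Im}\theta|<2h$, and real on both axes. Recall that sn maps the rectangle $(0,K)\times(0,K')$ conformally onto the first quadrant, and has absolute value $r^{-1/2}$ at height $K'/2$ [13, Ch. VI]. So $X$ maps $(0,\pi)\times(-h,0)$ conformally onto the upper half of the disc $|x|<1/r$. By symmetry, it maps the strip $|\operatorname{Im}\theta|<h$ onto the whole disc.

The cosine is real on the three sides of the rectangle that are sent to the diameter. By reflection, $\cos\circ X^{-1}$ extends holomorphically to the disc. Composing it with the Chebyshev polynomials gives holomorphic functions $T_q$ on the disc, with real Taylor coefficients, such that

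$$T_q(X(\theta))=\cos q\theta\quad\text{for }|\operatorname{Im}\theta|<h,\qquad|T_q|\le e^{qh}.\tag{4}$$

Finally, $X=\cos^2\varphi$ with $\varphi(\theta)=\pi/2-\operatorname{am}(K-K\theta/\pi)$. The derivative $\varphi'(\theta)=(K/\pi)\operatorname{dn}(K-K\theta/\pi)$ is even, and its minimum on the real axis is $\varphi'(0)=\beta$. We have $0\le X(a)<1$ for real $0<|a|\le\pi$, and $\rho(X)=\cosh(2\operatorname{Im}\varphi)$. Therefore

$$\ln X(\theta)=-\beta^2\theta^2+O(\theta^4),\qquad\ln\rho(X(a+ib))=2\varphi'(a)^2b^2+O(b^4),\tag{5}$$

as $\theta\to0$ and as $b\to0$, respectively. The second estimate is uniform in the real number $a$.

## 3 Notions of incentive for belief functions

Consider an agent who holds the belief function $Bel$ and reports $Bel'$. Under partially resolving uncertainty, the agent regards the observed set $B$ as distributed according to $\mu_{Bel}$.

**Definition 1.** A **penalty** is a function $L(Bel,B)\in[0,1]$ of a belief function and a set $B\in\mathcal U$. The **regret** of reporting $Bel'$ in place of $Bel$ is

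$$R_L(Bel,Bel')=\sum_{B\in\mathcal U}\mu_{Bel}(B)\,\big(L(Bel',B)-L(Bel,B)\big).$$

The **incentive** of $L$ at accuracy $\varepsilon$ is

$$I(L,\varepsilon)=\inf\{R_L(Bel,Bel'):\|Bel-Bel'\|\ge\varepsilon\}.$$

The range $[0,1]$ only fixes the unit. If every error of size $\varepsilon$ is to cost one unit in expectation, the penalty must be multiplied by $1/I(L,\varepsilon)$.

**Definition 2.** A penalty is **event-wise** if there are a family $\mathcal E\subseteq\mathcal P(\Omega)$ and proper scoring rules $s_E$ such that

$$L(Bel,B)=\sum_{E\in\mathcal E}s_E(u_B(E),Bel(E)).$$

We denote by $I(m,\varepsilon)$ the supremum of $I(L,\varepsilon)$ over all event-wise penalties on $m$ states.

For an event-wise penalty, $R_L(Bel,Bel')=\sum_{E\in\mathcal E}d_{s_E}(Bel(E),Bel'(E))$. Up to scale, the bounded penalties of condition coherence-5($s$) in [16] are event-wise, with the same rule on every event. Condition coherence-5 corresponds to

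$$L_{\mathcal E}(Bel,B)=\frac1{|\mathcal E|}\sum_{E\in\mathcal E}(u_B(E)-Bel(E))^2.$$

*Example 1.* Take $\mathcal E=\mathcal P(\Omega)$. Clearly $I(L_{\mathcal E},\varepsilon)\ge\varepsilon^22^{-m}$. Equality holds, because $u_\Omega$ and $(1-\varepsilon)u_\Omega+\varepsilon u_{\Omega\setminus\{\omega\}}$ differ on one event only. In view of (1), scoring all events is much worse than scoring a well-chosen few. ◆

The next lemma turns a vector with small moments into two belief functions that a given penalty hardly distinguishes. It hides their difference in a random set of states, a standard device for sparse polynomials (see, e.g., [10]). A random shift of the values then removes the dependence on the scoring rules.

**Lemma 1.** *Let $1\le c\le m-1$, let $(\nu_0,\dots,\nu_c)$ be balanced, and let $\alpha\in(0,1)$. For every event-wise penalty $L$ there are belief functions $Bel,Bel'$ such that*

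$$\|Bel-Bel'\|\ge2(1-\alpha)|\nu_0|,\qquad R_L(Bel,Bel')\le\frac8\alpha\max_{0\le k\le c}\Big(\frac c{m-1}\Big)^k\hat\nu_k^2.$$

*Proof.* Fix $\omega_0\in\Omega$ and a set $A\subseteq\Omega\setminus\{\omega_0\}$ with $c$ elements. Draw $j$ with probability $2\max\{\nu_j,0\}$, and let $B$ be the union of $\Omega\setminus A$ with a uniformly chosen $j$-subset of $A$. Let $Bel_A$ have the law of $B$ as its Möbius inverse. Define $Bel'_A$ in the same way from $-\nu$. Then

$$Bel_A(\Omega\setminus S)-Bel'_A(\Omega\setminus S)=\begin{cases}2\hat\nu_{|S|},&\text{if }S\subseteq A,\\0,&\text{otherwise.}\end{cases}\tag{6}$$

For $t\in[0,\alpha]$ put

$$Bel=(1-\alpha)Bel_A+t\,u_{\{\omega_0\}}+(\alpha-t)\,u_\Omega,$$

and define $Bel'$ likewise from $Bel'_A$. Taking $S=A$ in (6) gives the first inequality, for all $A$ and $t$.

Only the events of $\mathcal E_0=\{E\in\mathcal E:\omega_0\in E\ne\Omega\}$ contribute to the regret. Let $w_E=s_E(0,1)+s_E(1,0)$. Since scores are non-negative, $G_{s_E}(1)-G_{s_E}(0)\le w_E$ and

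$$\sum_{E\in\mathcal E_0}w_E\le L(u_{\{\omega_0\}},\Omega)+L(u_\Omega,\{\omega_0\})\le2.$$

On $E\in\mathcal E_0$ the two belief functions take, in some order, values $p+t\le q+t$, where $p$ and $q$ do not depend on $t$. By (2), the average over $t$ of the contribution of $E$ is at most

$$\frac{q-p}\alpha\int_0^\alpha\big(G_{s_E}(q+t)-G_{s_E}(p+t)\big)dt=\frac{q-p}\alpha\int_p^q\big(G_{s_E}(y+\alpha)-G_{s_E}(y)\big)dy\le\frac{w_E(q-p)^2}\alpha.$$

Now choose $A$ uniformly at random. It contains a given $k$-set with probability at most $(c/(m-1))^k$. By (6), the second inequality holds on average over $A$ and $t$, and so it holds for some $A$ and $t$. □

## 4 An extremal problem for polynomials

Lemma 1 calls for a balanced vector with $\nu_0$ large and $r^k|\hat\nu_k|$ small for every $k$, where $r^2=c/(m-1)$. The dual task is to approximate $x^c$, in Bernstein coefficients, by a polynomial that is small on the disc $|x|<1/r$. We give matching solutions to the two tasks.

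Complex analysis has been used for related moment problems in population recovery [4, 18]. Expansions adapted to a ring domain, such as the expansion in the functions $T_q$, go back to Erokhin [6].

**Lemma 2.** *Fix $r\in(0,1)$ and let $c,\ell\to\infty$ with $\ell/c\to0$. There are balanced vectors $(\nu_0,\dots,\nu_c)$ such that $\nu_0\ge e^{-(1+o(1))\ell}$ and*

$$\max_{0\le k\le c}r^k|\hat\nu_k|\le\exp\big(-(g(r)-o(1))\sqrt{2c\ell}\big).$$

*Proof.* Let $n=\lceil2\beta\sqrt{2c\ell}\rceil$, and write $\psi=\ln X$ near $0$. By (5), the derivative of the real function $b\mapsto\psi(ib)$ is $2\beta^2b+O(b^3)$. As $n/c\to0$, there is a real $b_1\sim n/(2c\beta^2)$ such that

$$c\,\psi'(ib_1)+in=0.\tag{7}$$

Put $J_1=\lceil\sqrt{c/\ell}\rceil$, $J_2=\lceil\ell^{3/4}c^{1/4}\rceil$ and

$$V(\theta)=\Big(\frac{\sin(J_1\theta/2)}{J_1\sin(\theta/2)}\Big)^2\cos^{2J_2}(\theta/2).$$

This is a trigonometric polynomial of degree less than $J_1+J_2=o(n)$. Its Fourier coefficients are non-negative and sum to $1$. For a polynomial $Q$, define

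$$\Lambda(Q)=\int_{-\pi}^\pi Q(X(\theta))\,V(\theta-ib_1)\,e^{in\theta}\,d\theta.$$

We have $\Lambda(1)=0$, since the degree of $V$ is less than $n$. By periodicity, the path of integration can be moved to any height in $[0,h]$. We use three heights.

At height $h$ we have $|X|\le1/r$. Hence, uniformly in $k$,

$$r^k|\Lambda(x^k)|\le2\pi e^{(J_1+J_2-n)h}=\exp\big(-(g(r)-o(1))\sqrt{2c\ell}\big).\tag{8}$$

At height $b_1$ we get

$$\Lambda(x^c)=X(ib_1)^ce^{-nb_1}\int_{-\pi}^\pi\Big(\frac{X(a+ib_1)}{X(ib_1)}\Big)^ce^{ina}\,V(a)\,da.$$

By (5), the factor before the integral is $\exp(-(1+o(1))n^2/(4c\beta^2))=e^{-(2+o(1))\ell}$. Fix a small $a_0>0$. On $a_0\le|a|\le\pi$ the integrand is exponentially small in $c$. On $|a|\le a_0$, by (7), it equals

$$V(a)\exp\Big(ca^2\int_0^1(1-t)\,\psi''(ta+ib_1)\,dt\Big).$$

As $\psi''(0)=-2\beta^2$, this is at most $e^{-c\beta^2a^2/2}$ in absolute value. For $a=y/\sqrt c$ with $y$ fixed, it tends to $e^{-\beta^2y^2}$, because $J_1^2+J_2=o(c)$ gives $V(y/\sqrt c)\to1$. By dominated convergence the integral is asymptotic to $\sqrt\pi/(\beta\sqrt c)$. Thus

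$$\operatorname{Re}\Lambda(Q_0)=\operatorname{Re}\Lambda(x^c)=c^{-1/2}e^{-(2+o(1))\ell}.\tag{9}$$

The third height is $b_2=n/(4c\beta^2)$. Put $b=b_2-b_1=O(\sqrt{\ell/c})$. By (3),

$$\sum_j|\Lambda(Q_j)|\le e^{-nb_2}\int_{-\pi}^\pi\rho(X(a+ib_2))^c\,|V(a+ib)|\,da.$$

Here $nb_2=(2+o(1))\ell$. By (5) and $\varphi'(a)=\beta+O(a^2)$,

$$\rho(X(a+ib_2))^c\le\exp\big((1+o(1))\ell+O(\ell a^2)\big).$$

From $|\cos((a+ib)/2)|^2=1-\sin^2(a/2)+\sinh^2(b/2)$, the second factor of $V(a+ib)$ has absolute value at most $\exp(-J_2a^2/\pi^2+o(\ell))$. This absorbs the term $O(\ell a^2)$, since $J_2/\ell\to\infty$. By Parseval's identity, the absolute value of the first factor has integral at most $2\pi e^{J_1|b|}/J_1=O(\sqrt{\ell/c})$. Therefore

$$\sum_j|\Lambda(Q_j)|\le c^{-1/2}e^{-(1-o(1))\ell}.\tag{10}$$

Let $Z=\sum_j|\operatorname{Re}\Lambda(Q_j)|$ and $\nu_j=\operatorname{Re}\Lambda(Q_j)/Z$. By (3), $\hat\nu_k=\operatorname{Re}\Lambda(x^k)/Z$, and in particular $\nu$ is balanced. The bound on $\nu_0$ follows from (9) and (10). By (9), $\ln(1/Z)\le O(\ell+\ln c)=o(\sqrt{c\ell})$, so (8) gives the bound on the moments. □

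**Lemma 3.** *For $r,\eta\in(0,1)$ there are $C(r)>0$ and $\delta=\delta(r,\eta)>0$ with the following property. If $1/\delta\le\ell\le\delta c$, there is a real polynomial $P(x)=\sum_ka_kx^k$ of degree at most $\min\{c,C(r)\sqrt{c\ell}\}$ such that:*

*(i) $|a_k|\le r^k\exp\big((g(r)+\eta)\sqrt{2c\ell}\big)$ for every $k$;*

*(ii) all Bernstein coefficients of $P(x)-x^c$ have absolute value at most $e^{-\ell}$.*

*Proof.* Let $\tau>0$ be small, depending on $r$ and $\eta$. Implicit constants depend only on $r$ and $\tau$, and $\delta$ is chosen last. By (5), there are $b_0\in(0,h)$ and $\gamma>0$ such that, for $|a|\le\pi$ and $|b|\le b_0$,

$$|X(a+ib)|\le e^{(1+\tau)\beta^2b^2-\gamma a^2},\qquad\rho(X(a+ib))^{1-\tau}\ge e^{(2-3\tau)\beta^2b^2}.\tag{11}$$

Write $X(\theta)^c=\sum_{q\in\mathbb Z}f_qe^{iq\theta}$, where $f_q=f_{-q}\in[-1,1]$. Moving the path in the integral defining $f_q$ gives, for $0\le y\le b_0$,

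$$|f_q|=O\big(c^{-1/2}\exp((1+\tau)c\beta^2y^2-|q|y)\big).\tag{12}$$

Let $\zeta=(1+\tau)(2-3\tau)/(1-4\tau)$, which tends to $2$ as $\tau\to0$. By the Cauchy-Schwarz inequality, for all real $b$ and $t$,

$$(1+\tau)(|b|+t)^2\le(2-3\tau)b^2+\zeta t^2.\tag{13}$$

Define $t>0$ by $(4-\zeta)c\beta^2t^2=(1+\tau)\ell$, and put

$$n=\lceil4c\beta^2t\rceil,\qquad F=\sum_{|q|\le n}f_qT_{|q|}.$$

By (4), $|F|\le H:=(2n+1)e^{nh}$ on the disc $|x|<1/r$. As $\tau\to0$, the ratio of $4c\beta^2t$ to $2\beta\sqrt{2c\ell}$ tends to $1$. So $\ln H\le(g(r)+\eta)\sqrt{2c\ell}$ when $\tau$ and $\delta$ are small. By Cauchy's estimates, the Taylor coefficients $a_k$ of $F$ satisfy $|a_k|\le Hr^k$, which is (i).

Let $P$ be the Taylor polynomial of $F$ of degree $D=\lfloor C(r)\sqrt{c\ell}\rfloor$. We choose $C(r)$ so large that (i) gives $|F-P|\le e^{-2\ell}$ on $|x|\le r^{-1/2}$. For small $\delta$ we have $D\le c/2$ and $t\le b_0/2$.

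We now estimate $P(x)-x^c$ on the complex plane. Let $x=X(a+ib)$ with $|b|\le b_0/2$. Apply (12) with $y=|b|+t$, and then (13) and (11). Since $\sum_{q>n}e^{-qt}\le e^{-nt}/t$ and $1/(t\sqrt c)=O(1)$, we get

$$|F(x)-x^c|\le\sum_{|q|>n}|f_q|e^{|qb|}=O\big(e^{(1+\tau)c\beta^2(|b|+t)^2-nt}\big)=O\big(e^{-(1+\tau)\ell}\rho(x)^{(1-\tau)c}\big).$$

By the open mapping theorem, these points $x$ cover a neighbourhood of $[0,1]$. So they cover an ellipse $\{\rho\le\rho_0\}$, where $\rho_0>1$ depends only on $r$ and $\tau$. We may assume $\rho_0\le r^{-1/2}$.

Outside this ellipse we use $|P(x)|\le(D+1)H\rho(x)^D$ and $|x|\le(1+\rho(x))/2$. Notice that $\ln((D+1)H)=O(\sqrt\delta\,c)$. Hence, for small $\delta$, there is $\gamma'>0$ depending only on $r$ and $\tau$ such that, for every complex $x$,

$$|P(x)-x^c|=O\big(e^{-(1+\tau)\ell}\rho(x)^{(1-\tau)c}+e^{-\gamma'c}\rho(x)^c\big).\tag{14}$$

Finally, write $P(x)-x^c=\sum_je_jQ_j(x)$. For $0<j<c$, put $p=j/c$, $z=1-p+pe^{iy}$ and $x=(1-p)/z$. Whenever $z\neq0$, we have $\rho(x)=1/|z|$ and

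$$z^c(P(x)-x^c)=\sum_{q=0}^ce_q\binom cqp^q(1-p)^{c-q}e^{iqy}.$$

Take the $j$th Fourier coefficient in $y$ and apply (14). Stirling's formula gives

$$\binom cjp^j(1-p)^{c-j}\ge(8cp(1-p))^{-1/2}.$$

Moreover, $|z|^2=1-4p(1-p)\sin^2(y/2)$ gives $\int_{-\pi}^\pi|z|^{\tau c}dy=O((cp(1-p))^{-1/2})$. Consequently

$$|e_j|=O\big(e^{-(1+\tau)\ell}+\sqrt c\,e^{-\gamma'c}\big).$$

The same bound holds for $e_0$ and $e_c$, by (14) at $x=1$ and $x=0$. For small $\delta$ it is at most $e^{-\ell}$, which proves (ii). □

A penalty must deal with events of all sizes at once. The constant $\kappa$ comes from the hardest size.

**Lemma 4.** *Fix $\eta\in(0,1)$ and let $m,\ell\to\infty$ with $\ell/m\to0$. Eventually, for every $c\in\{1,\dots,m\}$, there is a real polynomial $P_c(x)=\sum_ka_{c,k}x^k$ that has degree at most $\min\{c,O(\sqrt{m\ell})\}$, satisfies (ii) of Lemma 3, and has*

$$\sum_ka_{c,k}^2\binom mk\Big/\binom ck\le\exp\big((\kappa+\eta)\sqrt{m\ell}\big).\tag{15}$$

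*The implicit constant depends only on $\eta$.*

*Proof.* Let $\delta_0=\delta(1/2,1/2)$. If $\ell\le\delta_0c$, take the polynomial of Lemma 3 with both parameters equal to $1/2$. Otherwise take $x^c$. In both cases the degree and $\ln\max_k|a_{c,k}|$ are at most an absolute constant times $\sqrt{c\ell}$. Since $\binom mk/\binom ck\le(em/c)^k$, the logarithm of the sum in (15) is at most $O(\sqrt{c\ell}\,\ln(em/c))$. This proves (15) for $c\le r_1^2m$, where $r_1>0$ is a small absolute constant.

For the other values of $c$, choose $\eta'>0$ and a grid $r_1<\dots<r_J<r_{J+1}=1$ such that, for every $j\le J$,

$$2\sqrt2\,r_{j+1}(g(r_j)+\eta')\le\kappa+\eta/2.$$

If $r_j^2m<c\le r_{j+1}^2m$, use Lemma 3 with parameters $r_j$ and $\eta'$. For $k=O(\sqrt{c\ell})$,

$$\binom mk\Big/\binom ck\le\Big(\frac m{c-k}\Big)^k\le r_j^{-2k}e^{O(\ell)}.$$

So the logarithm of the sum is at most $2(g(r_j)+\eta')\sqrt{2c\ell}+O(\ell+\ln m)$, and (15) follows. □

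## 5 The optimal incentive of an event-wise penalty

**Theorem 1.** *Let $m\to\infty$ and $\varepsilon\to0$, with $\ell=\ln(1/\varepsilon)=o(m)$. The following statements hold:*

*(i) $I(m,\varepsilon)\le\exp\big(-(\kappa-o(1))\sqrt{m\ell}\big)$;*

*(ii) there is a family $\mathcal E$ of at most $\exp\big((\kappa+o(1))\sqrt{m\ell}\big)$ events whose Brier penalty satisfies $I(L_{\mathcal E},\varepsilon)\ge\exp\big(-(\kappa+o(1))\sqrt{m\ell}\big)$.*

*In particular, (1) holds.*

*Proof.* Fix $\eta\in(0,1)$.

*(i)* Let $r$ maximize $r\,g(r)$, and put $c=\lfloor r^2(m-1)\rfloor$. Apply Lemma 2 with $(1-\eta)\ell$ in place of $\ell$. Eventually $\nu_0\ge\varepsilon$. By Lemma 1 with $\alpha=1/2$, every event-wise penalty $L$ satisfies

$$I(L,\varepsilon)\le16\max_k r^{2k}\hat\nu_k^2\le\exp\big(-(\kappa\sqrt{1-\eta}-o(1))\sqrt{m\ell}\big).$$

Since $\eta$ is arbitrary, (i) follows.

*(ii)* Apply Lemma 4 with $\ell+3$ in place of $\ell$. The Bernstein coefficients of $P_c(x)-x^c$ then have absolute value at most $\varepsilon/16$. Let $\Gamma$ be the resulting right-hand side of (15), and let $D=\Theta(\sqrt{m\ell})$ be an integer bounding all the degrees. We have $|P_c|\le2$ on $[0,1]$, so $|a_{c,0}|\le2$. For $k\ge1$, V. A. Markov's inequality for higher derivatives [2] gives

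$$|a_{c,k}|\le\frac{2(2D)^{2k}}{(2k)!}\le2\Big(\frac{eD}k\Big)^{2k}.\tag{16}$$

Replace by $0$ every coefficient with $|a_{c,k}|\le\varepsilon/(16(m+1))$. This preserves (15) and (16). By (3), the errors in the Bernstein coefficients remain at most $\varepsilon/8$.

Put $W=\Gamma m^3/\varepsilon^2$ and $\pi_k=\min\{1,W/\binom mk\}$. Form a random family $\mathcal S$ by including each set of size $k\le D$ independently with probability $\pi_k$. For sets $S\subseteq A\subseteq\Omega$ with $|A|=c\ge1$ and $|S|=k\le D$, define

$$\lambda_{A,S}=\frac{a_{c,k}}{\binom ck\pi_k},\qquad Y_{A,B}=\sum_{S\in\mathcal S,\ S\subseteq A}\lambda_{A,S}\,u_B(\Omega\setminus S).$$

By (3), the expectation of $Y_{A,B}$ is the Bernstein coefficient of $P_c$ with index $|A\cap B|$. Hence it is within $\varepsilon/8$ of $u_B(\Omega\setminus A)$.

Consider first the sizes $k$ with $\pi_k<1$. By (15) and the removal of the small coefficients,

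$$|\lambda_{A,S}|\le\frac{16(m+1)}\varepsilon\cdot\frac\Gamma W=O\Big(\frac\varepsilon{m^2}\Big),\qquad\sum_{S\subseteq A,\ \pi_{|S|}<1}\pi_{|S|}\lambda_{A,S}^2\le\frac\Gamma W=\frac{\varepsilon^2}{m^3}.$$

Apply Bernstein's inequality for sums of independent random variables. For an absolute constant $\gamma>0$, each of the following has probability at most $2e^{-\gamma m^2}$:

- $Y_{A,B}$ differs from its expectation by more than $\varepsilon/8$;
- the sum of $\lambda_{A,S}^2$ over the selected sets $S\subseteq A$ with $\pi_{|S|}<1$ exceeds $1$.

There are at most $4^m$ pairs $(A,B)$, and $|\mathcal S|\le2(m+1)W$ with probability at least $1/2$. So we can fix a family $\mathcal S$ obeying this size bound for which none of the deviations above occurs.

Consider next the sizes $k\le D$ with $\pi_k=1$. They satisfy $k\ln(m/D)\le\ln W=O(D)$. Since $m/D\to\infty$, they are $o(D)$, and (16) gives $|a_{c,k}|\le e^{o(D)}$. Altogether, for all non-empty $A$ and $B$,

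$$|Y_{A,B}-u_B(\Omega\setminus A)|\le\frac\varepsilon4,\qquad\sum_{S\in\mathcal S,\ S\subseteq A}\lambda_{A,S}^2\le e^{o(D)}.\tag{17}$$

Let $\mathcal E=\{\Omega\setminus S:S\in\mathcal S\}$. Suppose that $f=Bel-Bel'$ satisfies $|f(\Omega\setminus A)|\ge\varepsilon$, which forces $A\ne\emptyset$. The function $f$ is a linear combination of the $u_B$ whose coefficients have absolute sum at most $2$. The first bound in (17) therefore gives

$$\Big|\sum_{S\in\mathcal S,\ S\subseteq A}\lambda_{A,S}\,f(\Omega\setminus S)\Big|\ge\frac\varepsilon2.$$

By the second bound and the Cauchy-Schwarz inequality,

$$R_{L_{\mathcal E}}(Bel,Bel')=\frac1{|\mathcal E|}\sum_{E\in\mathcal E}f(E)^2\ge\frac{\varepsilon^2e^{-o(D)}}{4|\mathcal E|}.$$

As $\ell+\ln m=o(\sqrt{m\ell})$, we have $\ln|\mathcal E|\le(\kappa+\eta+o(1))\sqrt{m\ell}$, and the factor $\varepsilon^2/4$ does not affect the rate. Since $\eta$ is arbitrary, (ii) follows. □

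Numerically, the maximum defining $\kappa$ is attained at $r^2\approx0.36$. Thus the misreported event in the proof of (i) contains about 64% of the states.

We now treat a wider range of accuracies, up to a constant factor in the exponent. We also count the events that must be assessed. Let $M(m,\varepsilon)$ be the least size of a family $\mathcal E$ such that any two belief functions that agree on $\mathcal E$ are at distance less than $\varepsilon$. Equivalently, every coherent assessment on $\mathcal E$ confines the belief of every event to an interval shorter than $\varepsilon$.

**Corollary 1.** *Fix $\varepsilon_0\in(0,1)$. For large $m$, uniformly for $2^{-m}\le\varepsilon\le\varepsilon_0$, both $\ln(1/I(m,\varepsilon))$ and $\ln M(m,\varepsilon)$ are $\Theta\big(\sqrt{m\ln(1/\varepsilon)}\big)$.*

*Proof.* Let $\ell=\ln(1/\varepsilon)$. If $I(L_{\mathcal E},\varepsilon)>0$, then $M(m,\varepsilon)\le|\mathcal E|$. So Theorem 1 provides $\delta>0$ such that both quantities are at most $(\kappa+1)\sqrt{m\ell}$ whenever $1/\delta\le\ell\le\delta m$. The upper bounds follow for $\ell<1/\delta$ by monotonicity in $\varepsilon$, and for $\ell>\delta m$ by Example 1.

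For the lower bounds we use the following known result ([15] for constant error, [3] for small error). For every $\varepsilon_1<1$ there is $\gamma>0$ such that, if $2^{-c}\le\varepsilon'\le\varepsilon_1$, no real polynomial of degree less than $d=\gamma\sqrt{c\ln(1/\varepsilon')}$ is within $\varepsilon'/2$ of $x_1\cdots x_c$ on all of $\{0,1\}^c$.

Take $c=\lfloor(m-1)/2\rfloor$, $\varepsilon_1=\sqrt{\varepsilon_0}$ and $\varepsilon'=\max\{\sqrt\varepsilon,2^{-c}\}$, so that $d=\Theta(\sqrt{m\ell})$. Then no univariate polynomial of degree less than $d$ is within $\varepsilon'/2$ of the indicator of $\{0\}$ on $\{0,\dots,c\}$. By linear programming duality, there is a balanced $\nu$ with $\nu_0>\varepsilon'/2$ and $\hat\nu_k=0$ for $k<d$. Lemma 1 with $\alpha=1-\sqrt{\varepsilon_0}$ gives $I(m,\varepsilon)\le(8/\alpha)2^{-d}$.

Finally, let $|\mathcal E|<2^d$. By a union bound, some $c$-subset $A$ of $\Omega\setminus\{\omega_0\}$ contains no set $\Omega\setminus E$ with $E\in\mathcal E$ and $|\Omega\setminus E|\ge d$. By (6), $Bel_A$ and $Bel'_A$ agree on $\mathcal E$ and differ by more than $\varepsilon$ on $\Omega\setminus A$. Hence $M(m,\varepsilon)\ge2^d$. □

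## 6 Special cases and general penalties

### 6.1 Probability and necessity measures

The exponential loss does not occur in the two subclasses studied in [16].

**Proposition 1.** *If the agent's beliefs and reports are restricted to probability measures, some Brier penalty $L_{\mathcal E}$ has incentive at least $\varepsilon^2/m$. The same holds if they are restricted to necessity measures.*

*Proof.* For probabilities take $\mathcal E=\mathcal P(\Omega)$, and let $v$ be the difference of the two probability vectors. Since $\sum_\omega v_\omega=0$, the regret equals $\frac14\sum_\omega v_\omega^2$. This is at least $\varepsilon^2/m$, because $\sum_\omega|v_\omega|\ge2\varepsilon$.

For necessity measures take $\mathcal E=\{\Omega\setminus\{\omega\}:\omega\in\Omega\}$. A necessity measure satisfies $N(E)=\min_{\omega\notin E}N(\Omega\setminus\{\omega\})$ for $E\ne\Omega$. So two of them at distance at least $\varepsilon$ differ by at least $\varepsilon$ on one of the $m$ events of $\mathcal E$. □

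### 6.2 Penalties that are not event-wise

For general belief functions the exponential loss disappears if the penalty may depend on the whole report. The rule below is a smoothed logarithmic score [7] of the Möbius inverse. The converse uses the familiar link between uniform convexity and martingales [17].

**Theorem 2.** *For $m\ge2$ and $0<\varepsilon\le1/2$, the supremum of the incentive over all penalties satisfies*

$$\frac{\varepsilon^2}{2(m+1)\ln2}\le\sup_LI(L,\varepsilon)\le\frac{16\,\varepsilon^2}{m-1}.$$

*A single penalty satisfies the lower bound for every $\varepsilon$.*

*Proof.* Let $q_{Bel}=\frac12(\mu_{Bel}+1/|\mathcal U|)$. This is a probability distribution on $\mathcal U$ with values at least $2^{-m-1}$. Hence

$$L(Bel,B)=-\frac1{2(m+1)\ln2}\Big(\ln q_{Bel}(B)+\frac1{|\mathcal U|}\sum_{B'\in\mathcal U}\ln q_{Bel}(B')\Big)$$

takes values in $[0,1]$. Its regret is $\mathrm{KL}(q_{Bel}\,\|\,q_{Bel'})/((m+1)\ln2)$, where KL is the Kullback-Leibler divergence. If $\|Bel-Bel'\|\ge\varepsilon$, then $\sum_B|q_{Bel}(B)-q_{Bel'}(B)|\ge\varepsilon$. Pinsker's inequality bounds the divergence below by $\varepsilon^2/2$, which gives the lower bound.

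Now let $L$ be any penalty, and put $\Phi(Bel)=\sum_B\mu_{Bel}(B)L(Bel,B)\in[0,1]$. Consider the belief functions whose random set contains a fixed state $\omega_0$, and contains each other state $\omega$ independently with probability $p_\omega$. Let $J=\lfloor1/(2\varepsilon)\rfloor\ge1/(4\varepsilon)$. Start with $p_\omega=J\varepsilon$ for every $\omega\ne\omega_0$. One after the other, let the $p_\omega$ perform symmetric random walks with step $\varepsilon$, stopped at $0$ or $2J\varepsilon$.

This defines a sequence $Bel_t$ whose Möbius inverses form a martingale. The expected number of steps is $(m-1)J^2$, and every step changes some value $Bel_t(\Omega\setminus\{\omega\})$ by $\varepsilon$. By the martingale property,

$$\mathbb E\,R_L(Bel_{t+1},Bel_t)=\mathbb E\,\Phi(Bel_t)-\mathbb E\,\Phi(Bel_{t+1}).$$

Summing over $t$ gives $(m-1)J^2\,I(L,\varepsilon)\le1$, which is the upper bound. □

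## 7 Conclusions

The penalty criterion of [16] characterizes coherence exactly, but its worst-case incentive is exponentially small in $\sqrt m$, however the events, weights and proper scoring rules are chosen. For $\varepsilon\to0$ with $\ln(1/\varepsilon)=o(m)$, we have found the exact constant in the exponent. The Brier rule attains it on a suitable family of events. For a single event the choice of rule matters for the precision it encourages [14], whereas here no choice improves the leading term of the exponent.

A polynomial incentive is recovered by restricting to probability or necessity measures. It is also recovered by scoring the Möbius inverse, which requires the agent to report a complete belief function rather than a partial assessment.

We have not determined the constant in the exponent when $\varepsilon$ is fixed or exponentially small in $m$. The constant for the number of events $M(m,\varepsilon)$ also remains open: in the regime of Theorem 1, we have shown that it is at most $\kappa$.
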